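# Polyhedral Approximation in Arbitrary Geometry: The Oracle Cost of Coupling Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the number of oracle calls needed to minimize a sum of convex functions over a subspace. Each unknown summand, or its conjugate, has a known compact convex domain and has subgradients in a known symmetric compact convex set. The two sets are otherwise arbitrary. Under a relative interior condition, we give a deterministic method that accepts a separate budget of calls for each summand. Its duality gap is bounded, up to an absolute constant, by a sum of averaged errors of the best cutting plane rules for the summands taken one at a time. Hence every cutting plane rate $n^{-\alpha}$ with $\alpha<1$ survives coupling, in every geometry and for any number of summands.

We also compare with all deterministic first-order methods. If a summand alone has complexity $O(\epsilon^{-q})$ with $q\ge1$, and one of its two sets is an ellipsoid, then coupling costs only logarithmic factors. Without the ellipsoid assumption we obtain the exponent $4q$. Our bounds count oracle calls rather than arithmetic operations, and they do not capture rates faster than $1/n$.

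## 1. INTRODUCTION

This paper concerns the extended monotropic program [Ber08]

$$\text{minimize}\quad \sum_{i=1}^m f_i(x_i)\qquad\text{subject to}\quad (x_1,\ldots,x_m)\in S, \tag{1.1}$$

where the functions $f_i:\Re^{d_i}\mapsto(-\infty,\infty]$ are closed proper convex and $S$ is a known subspace. Bertsekas and Yu [BeY09] proposed to approximate each $f_i$ separately, from the outside by differentiating $f_i$, or from the inside by differentiating its conjugate $f_i^\star$. They proved convergence, and suggested that separate approximation can exploit the structure of the individual components. We ask how far this can go. Must a component be differentiated more often because it is coupled to others?

As in [BeY09], we divide the indices into three sets. For $i\in I$ the function $f_i$ is known. For $i\in\underline I$ we put $h_i=f_i$, and for $i\in\bar I$ we put $h_i=f_i^\star$. In the last two cases we know only the *geometry* $(U_i,V_i)$ of the component:

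- $U_i=\mathrm{dom}(h_i)$ is a compact convex set.
- $V_i=-V_i$ is a compact convex set that contains a subgradient of $h_i$ at each point of $U_i$.

An oracle call at a point of $U_i$ returns the value of $h_i$ and one such subgradient.

Let $\mathrm{cp}_i(k)$ be the best error that a $k$-step cutting plane rule can guarantee for a single function with geometry $(U_i,V_i)$, as defined in Section 2. For any sequence $a$, write

$$\overline a(n)=\frac1n\sum_{k=1}^n\Big(1+\ln\frac nk\Big)a(k). \tag{1.2}$$

Under the relative interior condition (2.1), we prove the following.

(a) For any budgets $n_i$, a deterministic method makes $n_i+1$ calls to oracle $i$ and attains a duality gap of at most $80\sum_i\overline{\mathrm{cp}}_i(n_i)$ (Prop. 5.1). The constant does not depend on $m$, on $S$, or on the geometries. The averaging (1.2) preserves each rate $n^{-\alpha}$ with $\alpha<1$, and turns the rate $1/n$ into $(\ln n)^2/n$.

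(b) Suppose that any deterministic method at all minimizes a single function with geometry $(U_i,V_i)$ in $O(\epsilon^{-q_i})$ calls, where $q_i\ge1$. If $U_i$ or $V_i$ is an ellipsoid, then a gap of $\sum_i\epsilon_i$ is attained with $O(\epsilon_i^{-q_i})$ calls to oracle $i$, up to logarithms. For a general geometry the same holds with exponent $4q_i$ (Prop. 5.4).

Separate oracle counts have previously been obtained for particular classes of functions. Gradient sliding [Lan16] and its recent extensions [WOZ26], [NgG26] use proximal steps. The recursive sliding method of [KoB24] handles $m$ smooth Euclidean components at the price of a factor $6^m$. For low-dimensional components, Dong et al. [DJL22] bound the total number of calls by $\sum_id_i$ times a logarithm, and [GLP24] gives a weighted version.

Mirror descent is nearly optimal for regret in very general geometries [SST11]. However, worst-case average regret is never of smaller order than $n^{-1/2}$, whereas methods that retain their cuts can converge faster. See [LGD26] for recent single-oracle results in mismatched geometries. Statement (a) requires neither a proximal structure nor a formula for the rate, and it covers the rates between $n^{-1/2}$ and $n^{-1}$. For example, in sliding over the $\ell_1$ ball with a Euclidean Lipschitz term, it reduces the number of subgradients from order $\epsilon^{-2}$ to order $\epsilon^{-1}$, up to logarithms.

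Our measure of a geometry is the sequential fat-shattering dimension [RST15]. The closest precedent for our bound is due to Daskalakis and Golowich [DaG22], who control the loss of a proper learner in realizable online regression by an integral of this dimension. Their learner observes the true labels and chooses its own predictions. Our components receive only one-sided cuts, and their iterates are dictated by the rest of the problem.

Section 2 collects background on duality and shattering. Section 3 constructs a potential for outer linearizations, and Section 4 builds the algorithm from it. Section 5 proves (a) and (b), and Section 6 treats examples.

## 2. DUALITY AND SHATTERING

The dual of problem (1.1) minimizes $\sum_if_i^\star(\lambda_i)$ over $S^\perp$. For $x\in S$ and $\lambda\in S^\perp$, the gap

$$\Gamma(x,\lambda)=\sum_{i=1}^m\big(f_i(x_i)+f_i^\star(\lambda_i)\big)$$

is nonnegative and bounds the suboptimality of both $x$ and $\lambda$. We assume throughout that

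$$S\cap\prod_i\mathrm{ri}\big(\mathrm{dom}(f_i)\big)\ne\emptyset,\qquad S^\perp\cap\prod_i\mathrm{ri}\big(\mathrm{dom}(f_i^\star)\big)\neq\emptyset. \tag{2.1}$$

This condition involves only known data, because each $h_i^\star$ is real-valued. We use Fenchel's theorem in the following form ([Roc70], Section 31).

**Proposition 2.1: (Primal-Dual Solutions)** If closed proper convex functions $\phi_1,\ldots,\phi_m$ satisfy (2.1) in place of $f_1,\ldots,f_m$, then there exist $x\in S$ and $\lambda\in S^\perp$ with $\lambda_i\in\partial\phi_i(x_i)$ for all $i$.

Now fix one geometry $(U,V)$ and put

$$R=\max\{v'(u-\tilde u)\mid v\in V,\ u,\tilde u\in U\}.$$

We assume that $R>0$, since otherwise the function is constant on $U$.

An *$\eta$-tree* in a set $W\subset U$ is a complete binary tree whose leaves carry points of $W$ and whose internal nodes carry pairs $(v,b)\in V\times\Re$. At each internal node we require

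$$v'u\le b\ \text{ for all leaves $u$ of its left subtree},\qquad v'u\ge b+\eta\ \text{ for all leaves $u$ of its right subtree}.$$

For $\eta>0$, let $L(W,\eta)$ be the largest depth of such a tree, with $L(\emptyset,\eta)=-1$. It is finite by compactness. Define

$$L(\eta)=L(U,\eta),\qquad s(k)=\sup\{\eta\mid L(\eta)\ge k\}.$$

Thus $L$ is the sequential fat-shattering dimension, and $s(1)=R$.

A *$k$-step cutting plane rule* chooses points $x_1,\ldots,x_k\in U$ deterministically, receiving a vector $v_j\in V$ after choosing $x_j$. Its error is

$$\max_{u\in U}\ \min_{j\le k}\ v_j'(x_j-u).$$

When the $v_j$ are subgradients, this quantity bounds the suboptimality of the best $x_j$. It is the quantity controlled in the usual analyses of both mirror descent and center of gravity methods. Let $\mathrm{cp}(k)$ be the infimum, over all rules, of the worst-case error.

**Proposition 2.2:** For all $k$, we have $s(k)\le2\,\mathrm{cp}(k)$.

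**Proof:** Descend an $\eta$-tree of depth $k$. At the node $(v,b)$, answer $v$ and move left if $v'x_j\ge b+\eta/2$. Otherwise answer $-v$ and move right. The final leaf $u$ satisfies $v_j'(x_j-u)\ge\eta/2$ for all $j$. **Q.E.D.**

## 3. A POTENTIAL FOR OUTER LINEARIZATIONS

Fix a geometry and an integer $n\ge1$, and put

$$Z=U\times[-R,R],\qquad \epsilon=20\,\overline s(n).$$

A *cut* is a function of the form $c(x,r)=v'x+b-r$, with $v\in V$ and $b\in\Re$.

A *cut process* in $E\subset Z$ is defined on a finite probability space with a filtration $\mathcal F_0\subset\cdots\subset\mathcal F_K$, where $\mathcal F_0$ is trivial and $K\geq 0$ is arbitrary. It consists of a random point $z\in E$ and $\mathcal F_k$-measurable random functions $c_k$, $k=1,\ldots,K$. Each $c_k$ is either a cut or the zero function, and $c_k(z)\le0$ always. Let $z_k=\mathbb E[z\mid\mathcal F_k]$, and let $\nu$ be the expected number of nonzero $c_k$. The *reward* of the process is

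$$\mathbb E\sum_{k=1}^Kc_k(z_{k-1})-\nu\epsilon.$$

Thus each cut earns the amount by which the current conditional mean violates it, less a fee $\epsilon$.

**Proposition 3.1: (Martingale Inequality)** Every cut process in $Z$ has reward at most $n\epsilon$.

**Proof:** We must show that

$$\mathbb E\sum_kc_k(z_{k-1})\le20(n+\nu)\,\overline s(n).$$

*Step 1: independent copies.* Enlarge the probability space by random functions $\tilde c_1,\ldots,\tilde c_K$. Given the original sample point, they are independent, and $\tilde c_k$ has the conditional law of $c_k$ given $\mathcal F_{k-1}$. The function $\tilde c_k$ is affine, and is independent of $z$ given $\mathcal F_{k-1}$. Hence

$$\mathbb E\,c_k(z_{k-1})=\mathbb E\,\tilde c_k(z).$$

Also $\tilde c_k\le3R$ on $Z$, since $\tilde c_k$ is nonpositive somewhere on $Z$. Let $X_\eta$ be the number of $k$ with $\tilde c_k(z)\ge2\eta$. Then

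$$\mathbb E\sum_kc_k(z_{k-1})\le2\int_0^{3R/2}\mathbb EX_\eta\,d\eta. \tag{3.1}$$

*Step 2: a classifier.* Fix $\eta\in(0,3R/2]$ and $p\in[0,1/2]$, and write $L=L(\eta)$. We use a randomized form of the constructions in [Lit88] and [BPS09].

The classifier first draws $\hat r$ uniformly from the grid $-R+j\eta$, $0\le j\le\lceil2R/\eta\rceil$. This grid has $Q\le5R/\eta$ points. The classifier maintains a set $W$, initially $U$. When shown a cut $v'x+b-r$, it forms

$$W_{\rm low}=\{u\in W\mid v'u+b\le\hat r\},\qquad W_{\rm high}=\{u\in W\mid v'u+b\ge\hat r+\eta\}.$$

Its default label is the one whose set has the larger value of $L(\cdot,\eta)$, with a fixed rule for ties. With probability $1-p$ it announces the default and leaves $W$ unchanged. With probability $p$ it *deviates*: it announces the other label and replaces $W$ by the corresponding set. The zero function is always labeled low.

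If $W\neq\emptyset$, a deviation strictly decreases $L(W,\eta)$. Otherwise, trees in $W_{\rm low}$ and $W_{\rm high}$ could be joined into a deeper tree in $W$.

For $k=1,\ldots,K$, show the classifier $c_k$ and $\tilde c_k$, in an order decided by a fresh fair coin. Let $Y$ be the number of nonzero functions shown, so that $\mathbb EY=2\nu$.

Condition on everything except the classifier's own randomness, and write $z=(u,r)$. Consider the run in which $r\le\hat r<r+\eta$, and the classifier deviates exactly when $u$ belongs to the set of the nondefault label. In this run $u$ stays in $W$, so there are at most $L$ deviations. The run therefore has probability at least $Q^{-1}p^L(1-p)^Y$. It labels every $c_k$ low, and it labels $\tilde c_k$ high whenever $\tilde c_k(z)\ge2\eta$.

*Step 3: a fair game.* A gambler starts with wealth 1. Whenever exactly one member of a pair is labeled high, the gambler stakes everything, at even odds, on that member being $\tilde c_k$.

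Given $\mathcal F_{k-1}$ and the earlier copies and coins, $c_k$ and $\tilde c_k$ are independent and identically distributed. The $k$th coin therefore remains fair after the ordered pair and its labels have been seen, and the expected final wealth is 1. In the run described above, the gambler never loses and wins at least $X_\eta$ times. Thus

$$\mathbb E\big[Q^{-1}p^L(1-p)^Y2^{X_\eta}\big]\le1.$$

By Jensen's inequality,

$$(\ln2)\,\mathbb EX_\eta\le\ln Q+L\ln\frac1p+2\nu\ln\frac1{1-p}. \tag{3.2}$$

*Step 4: integration.* For $0\le j\le n$, let $H(j)=\sum_{k=1}^j\big(1+\ln(n/k)\big)$. For $j\ge1$ we have $H(j)\ge j\big(1+\ln(n/j)\big)\geq j$.

If $L\le n$, take $p=L/(2n)$ in (3.2) and use $-\ln(1-p)\le2p$. (When $L=0$, we read $p^L=1$ and the last two terms vanish.) If $L>n$, use $\mathbb EX_\eta\le\nu$. In both cases,

$$\mathbb EX_\eta\le2\ln\frac{5R}\eta+3\Big(1+\frac\nu n\Big)H\big(\min\{L(\eta),n\}\big).$$

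By the definition of $s$,

$$\int_0^\infty H\big(\min\{L(\eta),n\}\big)\,d\eta=n\,\overline s(n).$$

Moreover, $\int_0^{3R/2}\ln(5R/\eta)\,d\eta\le3.5R$, and $R=s(1)\le n\,\overline s(n)$. The right side of (3.1) is therefore at most $14n\,\overline s(n)+6(n+\nu)\,\overline s(n)$. **Q.E.D.**

We now convert this inequality into a concave function, following the general method of Burkholder [Bur81]. For a nonempty compact convex $E\subset Z$ and $y\in E$, let $\rho^0_E(y)$ be the supremum of the rewards of cut processes in $E$ with $\mathbb Ez=y$. Let $\rho_E$ be its upper semicontinuous hull on $E$.

**Proposition 3.2: (Effect of a Cut)** The function $\rho_E$ is concave, and $0\le\rho_E\le n\epsilon$. Suppose that $y$ maximizes $\theta'z+\rho_E(z)$ over $E$, that $c$ is a cut, and that $\tilde E=\{z\in E\mid c(z)\le0\}$ is nonempty. Then

$$\max_{z\in\tilde E}\big\{\theta'z+\rho_{\tilde E}(z)\big\}\le\max_{z\in E}\big\{\theta'z+\rho_E(z)\big\}-c(y)+\epsilon.$$

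**Proof:** The bounds follow from the constant process and Prop. 3.1.

Two processes can be mixed with probabilities $1-\alpha$ and $\alpha$, by adding an initial step that reveals which one is used. The shorter process is padded with zero functions. Using the zero function at the initial step proves concavity.

Suppose that the first process has mean $y$, and that the second lies in $\tilde E$ and has mean $z$. At the initial step we may then use the cut $c$ on the second branch. With $y_\alpha=(1-\alpha)y+\alpha z$, this gives

$$\rho_E(y_\alpha)\ge(1-\alpha)\rho_E(y)+\alpha\rho_{\tilde E}(z)+\alpha\big(c(y_\alpha)-\epsilon\big).$$

The inequality holds first for $\rho^0$, for all $y\in E$ and $z\in\tilde E$, and passes to the hulls by taking limits. Add $\theta'y_\alpha$ to both sides, use the maximality of $y$, and divide by $\alpha$. We obtain

$$\theta'z+\rho_{\tilde E}(z)+c(y_\alpha)-\epsilon\le\theta'y+\rho_E(y).$$

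Now let $\alpha\downarrow0$. **Q.E.D.**

## 4. STABILIZED POLYHEDRAL APPROXIMATION

### 4.1 One Component

A *scheme* for a function $h$ with domain $U$ has finitely many stages, with predetermined weights $a_k>0$ that sum to 1. At stage $k$ it announces a closed proper convex function $\phi_k$ with domain $U$. It then receives an arbitrary pair $(x_k,\lambda_k)$ with $\lambda_k\in\partial\phi_k(x_k)$. It may call the oracle before or after any stage. Its *defect* is

$$\Delta=h\Big(\sum_ka_kx_k\Big)+h^\star\Big(\sum_ka_k\lambda_k\Big)-\sum_ka_k\lambda_k'x_k. \tag{4.1}$$

A bound on $\Delta$ that holds for all responses is a dissipation inequality, in the spirit of [Wil72].

Our *stabilized scheme* has $n$ stages of weight $1/n$. It first calls the oracle at any point of $U$ and subtracts the returned value from $h$. This leaves the defect unchanged and ensures that $|h|\le R$ on $U$. Put $E_0=Z$ and $\Lambda_k=\lambda_1+\cdots+\lambda_k$. Stage $k$ has two steps.

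(1) **Approximation:** Announce

$$\phi_k(x)=\min_{r:\,(x,r)\in E_{k-1}}\big\{kr-\rho_{E_{k-1}}(x,r)\big\}-\Lambda_{k-1}'x,$$

and receive $(x_k,\lambda_k)$.

(2) **Enlargement:** Obtain $h(x_k)$ and a subgradient $v_k\in V$ at $x_k$, and set

$$E_k=\big\{(x,r)\in E_{k-1}\mid h(x_k)+v_k'(x-x_k)\le r\big\}.$$

Each $E_k$ is the truncated epigraph of an outer linearization of $h$. It contains the graph of $h$, so $\phi_k$ has domain $U$. The compactness of $E_{k-1}$ and the properties of $\rho$ imply that $\phi_k$ is closed and convex.

**Proposition 4.1: (Defect Bound)** The stabilized scheme makes $n+1$ calls and has $\Delta\le40\,\overline s(n)$ for all responses.

**Proof:** Define

$$\Omega_k(\Lambda,t)=\max_{(x,r)\in E_k}\big\{\Lambda'x-tr+\rho_{E_k}(x,r)\big\}.$$

Let $r_k$ attain the minimum in the definition of $\phi_k(x_k)$. Since $\lambda_k\in\partial\phi_k(x_k)$, the point $(x_k,r_k)$ attains $\Omega_{k-1}(\Lambda_k,k)$. Hence

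$$\Omega_{k-1}(\Lambda_k,k)\le\Omega_{k-1}(\Lambda_{k-1},k-1)+\lambda_k'x_k-r_k.$$

By Prop. 3.2,

$$\Omega_k(\Lambda_k,k)\le\Omega_{k-1}(\Lambda_k,k)-\big(h(x_k)-r_k\big)+\epsilon.$$

Summing over $k$ and using $\Omega_0(0,0)\le n\epsilon$, we obtain

$$\Omega_n(\Lambda_n,n)\le2n\epsilon+\sum_{k=1}^n\big(\lambda_k'x_k-h(x_k)\big).$$

The left side is at least $nh^\star(\Lambda_n/n)$, because $E_n$ contains the graph of $h$ and $\rho_{E_n}\ge0$. Division by $n$ and the convexity of $h$ give $\Delta\le2\epsilon$. **Q.E.D.**

### 4.2 Combining the Components

When budgets differ, one stage of a component may span several stages of another. The next device compresses several responses into one valid response. A related rescaling of the primal variable appears in [KoB24].

**Proposition 4.2: (Dilation)** Let $\phi$ be closed proper convex, let $\bar\lambda\in\partial\phi(\bar x)$, and let $\theta\in(0,1)$. Define

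$$\hat\phi(x)=\theta^{-2}\phi\big(\bar x+\theta(x-\bar x)\big)-\frac{1-\theta}\theta\,\bar\lambda'x.$$

Then $\mathrm{ri}(\mathrm{dom}(\phi))\subset\mathrm{ri}(\mathrm{dom}(\hat\phi))$, and the same holds for the conjugates. If $\lambda\in\partial\hat\phi(x)$ and $(x^+,\lambda^+)=(1-\theta)(\bar x,\bar\lambda)+\theta(x,\lambda)$, then

$$\lambda^+\in\partial\phi(x^+),\qquad(\lambda^+)'x^+\le(1-\theta)\bar\lambda'\bar x+\theta\lambda'x.$$

**Proof:** The domain of $\hat\phi$ is the dilation of $\mathrm{dom}(\phi)$ by $1/\theta$ about its point $\bar x$. It contains $\mathrm{dom}(\phi)$ and has the same affine hull. A change of variable shows that $\hat\phi^\star(\lambda)$ equals $\theta^{-2}\phi^\star(\bar\lambda+\theta(\lambda-\bar\lambda))$ plus an affine function, so the same argument applies to the conjugates.

The chain rule gives $\lambda^+\in\partial\phi(x^+)$. Finally,

$$(1-\theta)\bar\lambda'\bar x+\theta\lambda'x-(\lambda^+)'x^+=\frac{1-\theta}\theta(\lambda^+-\bar\lambda)'(x^+-\bar x),$$

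which is nonnegative by the monotonicity of $\partial\phi$. **Q.E.D.**

Give each $i\notin I$ a scheme for $h_i$. For $i\in\bar I$, replace the announced functions by their conjugates and exchange the two members of each response. Every scheme is then expressed in terms of $(x_i,\lambda_i)$, and its defect is (4.1) with $f_i$ in place of $h$.

Lay out the stages of each scheme consecutively on $[0,1]$, with lengths equal to their weights. The endpoints of all the stages divide $[0,1]$ into intervals of lengths $b_1,b_2,\ldots$. Iteration $j$ of the algorithm corresponds to the $j$th interval, and consists of three steps.

(1) For $i\in I$, let $\psi_i=f_i$. If component $i\notin I$ is beginning a stage, let $\psi_i$ be its announced function. If it has already spent time $\tau>0$ in its stage, let $\psi_i$ be the dilation of its announced function with $\theta=b_j/(\tau+b_j)$. The center $(\bar x,\bar\lambda)$ of the dilation is the time average of its pairs during that stage.

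(2) Find a primal-dual solution $(x^j,\lambda^j)$ of the problem of minimizing $\sum_i\psi_i(x_i)$ over $S$.

(3) To each scheme whose stage now ends, deliver the time average of its pairs $(x_i^j,\lambda_i^j)$ over that stage.

The output is $(\hat x,\hat\lambda)=\sum_jb_j(x^j,\lambda^j)$.

The announced functions and their conjugates have the same domains as $f_i$ and $f_i^\star$. By induction, Props. 2.1 and 4.2 show that step (2) is always possible and that every delivered pair is a valid response. Steps (1) and (2) involve only known functions.

## 5. COMPLEXITY ANALYSIS

### 5.1 Comparison with Cutting Plane Rules

**Proposition 5.1: (Error Bound in Arbitrary Geometry)** Assume (2.1). For any schemes, the output is primal and dual feasible, and $\Gamma(\hat x,\hat\lambda)\le\sum_{i\notin I}\Delta_i$. With stabilized schemes of $n_i$ stages, oracle $i$ is called $n_i+1$ times, and

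$$\Gamma(\hat x,\hat\lambda)\le40\sum_{i\notin I}\overline s_i(n_i)\le80\sum_{i\notin I}\overline{\mathrm{cp}}_i(n_i). \tag{5.1}$$

In that case there are at most $\sum_in_i$ iterations, and exactly $n$ if all $n_i$ equal $n$.

**Proof:** Feasibility follows by averaging. Suppose that a stage of component $i$ has weight $a$ and delivered pair $(\bar x,\bar\lambda)$. Repeated use of Prop. 4.2 shows that $a\bar\lambda'\bar x$ is at most the sum of $b_j(\lambda_i^j)'x_i^j$ over the iterations of that stage. Therefore

$$f_i(\hat x_i)+f_i^\star(\hat\lambda_i)\le\Delta_i+\sum_jb_j(\lambda_i^j)'x_i^j.$$

For $i\in I$ the same holds with $\Delta_i=0$, by convexity and the identity $f_i(x_i^j)+f_i^\star(\lambda_i^j)=(\lambda_i^j)'x_i^j$.

Now sum over $i$. The inner products cancel, because $x^j\in S$ and $\lambda^j\in S^\perp$. Props. 4.1 and 2.2 then give (5.1). The number of iterations is the number of intervals. **Q.E.D.**

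For $0<\alpha<1$, comparison with an integral gives

$$\frac1n\sum_{k=1}^n\Big(1+\ln\frac nk\Big)k^{-\alpha}\le\frac{2n^{-\alpha}}{(1-\alpha)^2}.$$

For $\alpha=1$, the left side is at most $(1+\ln n)^2/n$. This proves the assertions about rates in Section 1.

### 5.2 Comparison with All Deterministic Methods

Fix a geometry. Let $N(\epsilon)$ be the least number of calls with which a deterministic method finds an $\epsilon$-optimal point of $U$, for every function with this geometry and every valid oracle. Such a method can exploit function values and the mutual consistency of the answers. The answers in the proof of Prop. 2.2 need not come from one convex function, so a further argument is required.

Vectors $v_1,\ldots,v_T\in V$ are *shattered with margin $\gamma$* if there are scalars $b_j$ such that, for every $\sigma\in\{-1,1\}^T$, some $u\in U$ satisfies $\sigma_j(v_j'u-b_j)\le-\gamma$ for all $j$. Part (a) below is known [NeY83], [SrS12]. Part (b) is a variant of the same resisting oracle argument.

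**Proposition 5.2: (Resisting Oracles)**

(a) If $T$ vectors are shattered with margin $\gamma$, then $N(\epsilon)\ge T$ for $\epsilon<\gamma$.

(b) Let $\delta=\gamma/(8T)$. Suppose that, for any adaptively chosen $x_1,\ldots,x_T\in U$, one can choose $w_t\in V$ after seeing $x_t$ so that $|w_t'x_j|\le\delta$ for $j\le t$, and so that at the end some $u\in U$ satisfies $w_t'u\le-\gamma$ for all $t$. Then $N(\epsilon)\ge T$ for $\epsilon<\gamma/2$.

**Proof:** Consider a method that makes $T-1$ calls, and regard its output as $x_T$. We construct $h$ on $U$ as a maximum of $T$ affine pieces, choosing the $t$th piece after seeing $x_t$.

(a) Choose an unused index $j$ and a sign $\sigma_j$ that maximize $\sigma_j(v_j'x_t-b_j)$. Add the piece $\sigma_j(v_j'x-b_j)-t\xi$, where $\xi>0$ is small. Later pieces are strictly smaller at $x_t$, so they do not affect the answer there. We have $h(x_T)\ge-T\xi$ and $\min h\le-\gamma$.

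(b) Add the piece $w_t'x-3\delta t$. Again later pieces are strictly smaller at $x_t$. We have $h(x_T)\ge-4\delta T=-\gamma/2$ and $\min h\le-\gamma$. **Q.E.D.**

Below, $C$ denotes absolute constants, and ellipsoids are nondegenerate. We will use the following packing bound ([ABC97]; see also [AnB99], Chapter 12). Suppose that $|v'u|\le R$ on $V\times U$, that $\eta\le R$, and that no $T$ vectors are shattered with margin $\eta/16$. Let $V_0\subset V$ have at most $M$ elements. If any two distinct points $u,\tilde u$ of $P\subset U$ satisfy $\max_{v\in V_0}|v'(u-\tilde u)|\ge\eta/2$, then

$$\log_2|P|\le CT\ln^2(2MR/\eta). \tag{5.2}$$

**Proposition 5.3: (Shattering and Oracle Complexity)** Let $0<\eta\le R$, $T=N(\eta/32)+1$, and $\ell=\ln(2TR/\eta)$.

(a) If $V$ or $U$ is an ellipsoid, then $L(\eta)\le CT\ell$.

(b) In every geometry, $L(\eta)\le CT^4\ell^3$.

**Proof:** All these quantities are invariant under affine changes of variable, so we may assume that $0\in U$. Fix an $\eta$-tree of depth $n$.

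Every set $A$ of at least two leaves has a *balanced node*, that is, a node each of whose two subtrees contains at least $|A|/(2n)$ members of $A$. To see this, descend from the root, always toward the larger part of $A$. The $n$ discarded parts contain $|A|-1\ge|A|/2$ members in total, and the largest of them identifies a balanced node.

If $|A|\ge(2n)^J$, we can repeat this $J$ times. This gives a *balanced subtree* of depth $J$, whose $2^J$ terminal cells each contain at least $|A|(2n)^{-J}$ members of $A$.

*Case 1: $V$ is an ellipsoid.* Take $V$ to be the Euclidean unit ball, so that $R$ is the diameter of $U$. We play the game of Prop. 5.2(b) with $\gamma=\eta/8$, maintaining a set $A$ that initially contains all the leaves.

Let $P_t$ be the orthogonal projection onto the span of $x_1,\ldots,x_t$. Whenever this span gains an orthonormal basis vector, restrict $A$ so that the new coordinate varies by at most $\eta/(4\sqrt T)$. We can retain a fraction of at least $\eta/(5R\sqrt T)$. As a result, $\|P_t(u-\tilde u)\|\le\eta/4$ for $u,\tilde u\in A$.

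Take a balanced node $(v,b)$ and let $w=v-P_tv$. Then $w\in V$ is orthogonal to $x_1,\ldots,x_t$, and it separates the two sides of the node within $A$ by at least $3\eta/4$. So for one of the choices $w_t=\pm w$, we have $w_t'u\le-3\eta/8$ throughout one side. Restrict $A$ to that side.

All $T$ rounds can be played if

$$2^n\Big(\frac{\eta}{10nR\sqrt T}\Big)^T\ge2.$$

This holds for $n=\lceil CT\ell\rceil$ with $C$ large enough. A tree of that depth would give $N(\eta/32)\ge T$, a contradiction.

*Case 2: $U$ is an ellipsoid.* Take $U$ to be the Euclidean unit ball, so that $\|v\|\le R/2$ on $V$, and let $k=2T$. We claim that $V$ lies within distance $\sqrt k\,\eta/16$ of a subspace $F$ of dimension less than $k$.

This is clear if $V$ spans fewer than $k$ dimensions. Otherwise choose $v_1,\ldots,v_k\in V$ that span a parallelepiped of maximal volume. Let $\kappa$ be the smallest distance from some $v_j$ to the span of the others, and let $F$ be that span. By maximality, all of $V$ lies within $\kappa$ of $F$.

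The dual basis $u_1,\ldots,u_k$ in the span of the $v_j$ satisfies $\|u_j\|\le1/\kappa$. By Markov's inequality, at least three quarters of the sign vectors $\sigma$ satisfy $\|\sum_j\sigma_ju_j\|\le2\sqrt k/\kappa$. This is more than $\sum_{j<T}\binom kj$ sign vectors, so by the Sauer–Shelah lemma they realize all patterns on some $T$ coordinates. Thus $T$ of the $v_j$ are shattered with margin $\kappa/(2\sqrt k)$. Prop. 5.2(a) forces $\kappa/(2\sqrt k)\le\eta/32$, which proves the claim.

Partition the leaves into at most $(5R/\eta)^k$ classes whose projections onto $F$ have diameter at most $\eta/R$. Suppose that one class has at least $(2n)^k$ members. Take a balanced subtree of depth $k$ for this class, and select one leaf from each terminal cell.

At each node, the component of $v$ orthogonal to $F$ has norm at most $\sqrt k\,\eta/16$ and separates the two sides by at least $\eta/2$. Along a uniformly random path, the conditional means of the selected leaf therefore form a martingale whose $k$ increments have norm at least $4/\sqrt k$. Its total variance is at least 16, which is impossible in the unit ball. Hence

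$$2^n\le(10nR/\eta)^k,$$

and so $n\le CT\ell$.

*Case 3: arbitrary geometry.* We again play the game of Prop. 5.2(b), with $\gamma=\eta/8$ and $\delta=\gamma/(8T)$. At round $t$, classify the vectors $v\in V$ by the integers $\lfloor v'x_j/\delta\rfloor$, $j\le t$. There are at most $M=(2R/\delta+2)^T$ classes. Choose a representative of each class, and let $v^\circ$ denote the representative for $v$. Every vector

$$w=\pm\tfrac12(v-v^\circ) \tag{5.3}$$

belongs to $V$ and satisfies $|w'x_j|\le\delta$ for $j\le t$.

By Prop. 5.2(a), no $T$ vectors are shattered with margin $\eta/16$. Let $J$ be the least integer that exceeds the right side of (5.2). Since $\ln M\le CT\ell$, we have $J\le CT^3\ell^2$.

We claim that if $|A|\ge(2n)^J$, then some vector (5.3) satisfies $w'u\le-\gamma$ on a fraction of at least $(2n)^{-J}/(2J)$ of $A$. Suppose not, and take a balanced subtree of depth $J$. By a union bound, each terminal cell contains a leaf $u$ with

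$$|(v-v^\circ)'u|<\eta/4$$

for all $J$ nodes $(v,b)$ above that cell. Select one such leaf in each cell. Any two selected leaves differ by more than $\eta/2$ on the representative $v^\circ$ of the node where their paths separate. These $2^J$ points contradict (5.2), which proves the claim.

Choose $w_t$ as in the claim and restrict $A$ accordingly. All $T$ rounds can be played if

$$2^n\ge\big(2J(2n)^J\big)^T.$$

This holds for $n=\lceil CT^4\ell^3\rceil$ with $C$ large enough. A tree of that depth would again give $N(\eta/32)\ge T$. **Q.E.D.**

For $0<\epsilon\le R$, define

$$\widehat N(\epsilon)=\sup_{\epsilon\le\eta\le R}\ \frac\eta\epsilon\,\big(N(\eta)+1\big).$$

If $N(\eta)+1\le(A/\eta)^q$ on $[\epsilon,R]$ for some $q\ge1$, then $\widehat N(\epsilon)\le(A/\epsilon)^q$.

**Proposition 5.4: (Cost of Coupling)** Assume (2.1). For $i\notin I$, let $0<\epsilon_i\le R_i$ and $K_i=\widehat N_i(\epsilon_i/3840)$. The algorithm attains $\Gamma(\hat x,\hat\lambda)\le\sum_i\epsilon_i$ with budgets that satisfy, simultaneously for all $i$,

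$$n_i\le\begin{cases}CK_i\ln^3(2K_i)&\text{if $U_i$ or $V_i$ is an ellipsoid,}\\[2pt] CK_i^4\ln^5(2K_i)&\text{in every geometry.}\end{cases}$$

**Proof:** Fix $i$, drop it from the notation, and put $\delta=\epsilon_i/120$ and $D=\delta^{-1}\int_\delta^RL(\eta)\,d\eta$. The coefficients in (1.2) sum to at most 2, and $\sum_k\max\{s(k)-\delta,0\}=\delta D$. Hence

$$\overline s(n)\le2\delta+\frac{1+\ln n}{n}\,\delta D.$$

Some $n\le C(1+D)\ln(2+D)$ therefore gives $40\,\overline s(n)\le120\delta=\epsilon_i$.

For $\delta\le\eta\le R$, the number $T$ of Prop. 5.3 satisfies $(\eta/\delta)T\le K$. Also $R/\delta\le K$, so $\ell\le2\ln(2K)$. Finally,

$$D\le\ln(R/\delta)\sup_{\delta\le\eta\le R}(\eta/\delta)L(\eta).$$

By Prop. 5.3, this is at most $CK\ln^2(2K)$ in the first case and $CK^4\ln^4(2K)$ in the second. The result follows from Prop. 5.1. **Q.E.D.**

Problem (1.1) includes the minimization of $h_i$ alone, so a gap of $\epsilon$ requires $N_i(\epsilon)$ calls to oracle $i$ in the worst case. Consequently, when $m$ is fixed and $N_i(\epsilon)$ has order $\epsilon^{-q_i}$ with $q_i\ge1$, the first bound is optimal up to logarithms.

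## 6. SPECIAL CASES

### 6.1 Euclidean Lipschitz Functions on Arbitrary Domains

Let $B$ be the Euclidean unit ball. Let $\omega(X)=\mathbb E\max_{x\in X}g'x$ be the Gaussian width of a compact set $X$, where $g$ is standard normal. The same quantity serves as a potential in convex body chasing [BKL20].

**Proposition 6.1:** If $V\subset GB$ and $U\subset X+rB$, then

$$s(k)\le\sqrt{2\pi}\,G\Big(\frac{\omega(X)}k+r\sqrt{\frac2k}\Big).$$

**Proof:** Let $A_0$ and $A_1$ be the sets of leaves on the two sides of a node $(v,b)$ of an $\eta$-tree, and let $Y_j=\max_{u\in A_j}g'u$. As $g$ moves in the direction $v/\|v\|$, the difference $Y_1-Y_0$ increases at a rate of at least $\eta/G$. Hence $\mathbb E|Y_1-Y_0|\ge(\eta/G)\sqrt{2/\pi}$, and

$$\omega(A_0\cup A_1)\ge\frac{\omega(A_0)+\omega(A_1)}2+\frac\eta{\sqrt{2\pi}\,G}.$$

The leaves of a tree of depth $k$ thus have width at least $k\eta/(\sqrt{2\pi}\,G)$. They are $2^k$ points of $X+rB$, so their width is at most $\omega(X)+r\sqrt{2k}$. **Q.E.D.**

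Taking $r=0$, we see that such a component contributes at most $CG\,\omega(U)(1+\ln n)^2/n$ to the gap, regardless of the coupling.

For the unit $\ell_p$ ball $B_p\subset\Re^d$, $1\le p\le2$, separating the coordinates at magnitude $\tau$ gives $B_p\subset\tau^{1-p}B_1+\tau^{1-p/2}B$. Since $\omega(B_1)\le\sqrt{2\ln(2d)}$, the choice $\tau^p=\ln(2d)/k$ yields

$$s(k)\le CG\,(\ln 2d)^{1/p-1/2}\,k^{-1/p}.$$

Up to logarithms, $(G/\epsilon_i)^p$ calls therefore suffice for this component.

### 6.2 Gradient Sliding

Prop. 5.1 allows other schemes to be combined with ours. Suppose that $h$ has a $\beta$-Lipschitz gradient on a set $U$ of Euclidean diameter $D$. The standard accelerated gradient method gives a scheme as follows. Put $t_k=(k/n)^2$, $a_k=t_k-t_{k-1}$, and $\mu=4\beta/n^2$. Choose $x_0=\bar x_0\in U$, and let $\bar x_k=t_k^{-1}\sum_{j=1}^ka_jx_j$. At stage $k$, compute

$$g_k=\nabla h\Big(\frac{t_{k-1}\bar x_{k-1}+a_kx_{k-1}}{t_k}\Big),$$

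and announce $g_k'x+\frac{\mu}{2a_k}\|x-x_{k-1}\|^2$, restricted to $U$.

For $u\in U$, the subgradient relation gives

$$a_k(\lambda_k-g_k)'(x_k-u)\ge\frac\mu2\big(\|x_k-u\|^2-\|x_{k-1}-u\|^2+\|x_k-x_{k-1}\|^2\big).$$

Smoothness and convexity give

$$t_kh(\bar x_k)\le t_{k-1}h(\bar x_{k-1})+a_kh(u)+a_kg_k'(x_k-u)+\frac{\beta a_k^2}{2t_k}\|x_k-x_{k-1}\|^2.$$

Since $\beta a_k^2/t_k\le\mu$, summing over $k$ and maximizing over $u$ yields $\Delta\le2\beta D^2/n^2$.

Now add a Euclidean $G$-Lipschitz convex function on the same set $U$. The sum can be minimized to accuracy $\epsilon$ with $O(1+\sqrt{\beta D^2/\epsilon})$ gradients and, up to logarithms, $O(1+G\,\omega(U)/\epsilon)$ subgradients. The corresponding subgradient bound in [Lan16] contains the term $G^2D^2/\epsilon^2$.

### 6.3 Nondifferentiable Simplicial Decomposition

Consider minimizing a Euclidean $G$-Lipschitz convex function $f$, defined on $U\subset DB$, over a compact convex set $X\subset U$ that is available only through linear optimization. This is a setting of [BeY09], Section 6.2. Take

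$$f_1=f,\qquad f_2=2G\,\mathrm{dist}(\cdot,X),\qquad S=\{(x,x)\},\qquad\underline I=\{1\},\quad\bar I=\{2\}.$$

Then $f_2^\star$ is the support function of $X$ restricted to $2GB$. It has geometry $(2GB,DB)$, and each call to its oracle is one linear optimization over $X$. Condition (2.1) holds, and the penalty is exact.

A gap of $\epsilon$ implies that $f(\hat x)\le\min_Xf+\epsilon$ and $\mathrm{dist}(\hat x,X)\le\epsilon/G$. By Props. 5.1 and 6.1, it is reached with $O(1+G^2D^2/\epsilon^2)$ linear optimizations and, up to logarithms, $O(1+G\,\omega(U)/\epsilon)$ subgradients. For comparison, [TJN20] uses order $\epsilon^{-2}$ calls of each kind.

## 7. CONCLUSIONS

For Lipschitz components in any geometry, and under condition (2.1), separate stabilized linearizations preserve every cutting plane rate $n^{-\alpha}$ with $\alpha<1$. This holds for any number of components and any mixture of primal and dual differentiation.

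The analysis has three limitations. First, the potential $\rho$ is defined by an extremal problem, and we do not claim that it can be evaluated efficiently. Second, $\overline s(n)\ge R/n$, so faster rates such as those of [DJL22] are not recovered. Third, when neither set is an ellipsoid, our comparison with arbitrary first-order methods loses a fourth power. We do not know whether any polynomial loss is necessary there.
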